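# Learning Directions Orthogonal to a Classifier at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the orthogonal classifier of Xu, He, Shen and Jaakkola (2022) can be learned from $n$ samples. Their generalization bound has order $\gamma/\sqrt n$, where $1/\gamma$ is a pointwise lower bound on the data distribution. We show that this bound is false for their algorithm, whose error can be of order $n^{-1/4}$ even when the model is correct. We give an algorithm that, for a correct model, attains the stronger rate $1/\sqrt{\kappa n}$. Here $\kappa\ge 1/\gamma$ is the average overlap between the classes along the principal variable, and it remains positive when $\gamma=\infty$. For every principal classifier, the rate is minimax optimal jointly in the overlap, the sample size and the model complexity. We also prove an oracle inequality for incorrect models and a finite-sample guarantee of equalized odds.

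## 1 Introduction

Fair prediction, controlled style transfer and adaptation under label shift all call for a classifier that ignores one given source of information and uses the rest. Xu et al. (2022) formalized this object as the *orthogonal classifier* $w_2$ of a *principal classifier* $w_1$. They estimate it by fitting an empirical risk minimizer $\hat w_x$ in a family $\mathcal W$ and dividing out $w_1$. Their main theorem states that, with probability $1-\delta$,

$$
|R(\hat w_x\setminus w_1)-R(w_x^*\setminus w_1)|\le(1+\gamma)\Big(2\mathfrak R_n(\mathcal W)+2\log\tfrac1m\sqrt{\tfrac{2\log(1/\delta)}{n}}\Big). \tag{1}
$$

Here $R$ is the cross-entropy risk, $w_x^*$ minimizes it over $\mathcal W$, the labels are uniform, and all predicted probabilities lie in $(m,1-m)$. The constant $\gamma$ bounds $1/p(x|y)$ in their statement and $1/p(y|x)$ in their proof.

The Gaussian case shows how restrictive this condition is. If the principal variable has law $\mathcal N(\pm2,1)$ in two balanced classes, then $\gamma=\infty$ under both readings. Importance sampling does little better, as its weights have second moment $(3+e^{16})/4\approx 2\cdot10^6$. Yet the two Gaussians share a fraction $\kappa\approx1/22$ of their mass. We show that the effective sample size is $\kappa n$.

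Our method uses the shared mass. After a bounded reweighting, the principal variable says nothing about the label, so $w_2$ becomes the Bayes classifier. Its risk is also unchanged by the reweighting. We search for a classifier with both properties.

For a correct model with Rademacher complexity $\sqrt{D/n}$, the resulting error is of order

$$
\sqrt{\frac{D+\log(1/\delta)}{\kappa n}},\qquad\text{whereas (1) claims}\qquad \gamma\sqrt{\frac{D+\log(1/\delta)}{n}},
$$

up to the range of the loss (Theorem 1, Corollary 1). We prove a matching lower bound for each principal classifier (Theorem 2). We also show that (1) fails for the original algorithm, and that for incorrect models no algorithm satisfies it (Proposition 2). Finally, we extend the guarantee to all smooth statistics of the predictions within protected groups (Theorem 3).

## 2 Notations and Definition

**Symbols.** The pair $(X,Y)$ has law $P$, with $Y\in\{1,\dots,C\}$, $C\ge2$, and known prior $\pi_y>0$. The dataset consists of $n$ independent copies. A classifier $v$ maps inputs to the probability simplex. Its loss is $\ell_v(x,y)=-\log v(x)_y$, its risk is $R(v)$, and its empirical risk is $\hat R(v)$. We take function families to be countable and assume that the minima in our algorithms are attained.

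**Distributions.** Following Xu et al., $Z_1=z_1(X)$ and $Z_2=z_2(X)$ are *orthogonal* if $(z_1,z_2)$ is a bijection onto a product space and $Z_1,Z_2$ are independent given $Y$. We only require the bijection and its inverse to be measurable. Let $w_1,w_2,w_x$ be the conditional laws of $Y$ given $Z_1,Z_2,X$. The learner knows $w_1$, whose entries are positive, but does not know $z_2$. Orthogonalization is the operation

$$
(w\setminus w_1)(x)_y\ \propto\ \pi_y\,w(x)_y/w_1(x)_y ,
$$

and Bayes' rule gives $w_2=w_x\setminus w_1$. We call $\mathcal W$ *correct* if $w_x\in\mathcal W$.

**Weights and complexity.** For a weight $b(x,y)\in[0,1]$ with mean $\bar b>0$, put $b_i=b(X_i,Y_i)$ and

$$
P_bf=\frac{\mathbb E[bf]}{\bar b},\qquad 
\hat P_bf=\frac{\sum_i b_if(X_i,Y_i)}{\sum_i b_i},\qquad
\mathfrak R_n^b(\mathcal F)=\frac1{n\bar b}\,\mathbb E\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_i b_i\langle\sigma_i,f(X_i,Y_i)\rangle .
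$$

The $\sigma_i$ are vectors of independent signs, of the same dimension as $f$. If all $b_i$ vanish, $\hat P_b$ is the unweighted mean. We omit the superscript when $b=1$.

Xu et al. do not define the complexity of their vector-valued family. We write $\mathfrak R_n^b(\mathcal W)$ for that of the vectors $\log w(x)$. We write $\mathfrak R_n^{\rm loss}(\mathcal W)$ for the other natural reading, the complexity of $\{\ell_w:w\in\mathcal W\}$.

**Definition 1 (Overlap).** Let

$$
\rho(x)=\min_j\frac{w_1(x)_j}{\pi_j},\qquad a(x,y)=\frac{\rho(x)\,\pi_y}{w_1(x)_y}\in(0,1],\qquad \kappa=\mathbb E\rho(X).
$$

The *overlap distribution* is $Q=P_a$. We write $R_Q(v)=P_a\ell_v$, $\hat R_Q(v)=\hat P_a\ell_v$, and $K(v)=\mathbb E_Q\,\mathrm{KL}(w_2(X)\|v(X))$.

**Remark.** Equivalently, $\kappa=\int\min_y p(z_1|y)\,dz_1$. This is the Doeblin coefficient of the channel from $Y$ to $Z_1$. Up to the prior, $a$ is the matching weight of Li and Greene (2013).

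**Proposition 1.**

(i) $\mathbb Ea=\kappa$. Under $Q$, the pair $(Z_2,Y)$ is independent of $Z_1$ and has the same law as under $P$.

(ii) $R_Q(v)=R(w_2)+K(v)$ for every classifier $v$.

(iii) $K(w\setminus w_1)\le (R(w)-R(w_x))/\kappa$ for every classifier $w$.

(iv) If $\pi$ is uniform and $w_x\ge1/\gamma$, then $\kappa\ge C/\gamma$ and $\mathbb E_P\mathrm{KL}(w_2\|v)\le\gamma\kappa K(v)$. If instead $p(x|y)\ge1/\gamma$ on an input space of unit volume, then $\kappa\ge1/\gamma$.

All proofs are in Appendix A.

## 3 Constructing the Orthogonal Classifier

### 3.1 Risk-matched orthogonalization

The classifier $w_2$ does not in general minimize $R$, so $R$ reacts to first order when $w_2$ is perturbed. It does minimize $R_Q$, and the minimum equals $R(w_2)$. This suggests the error measure

$$
\mathcal E(v)=K(v)+|R(v)-R_Q(v)|.
$$

By Proposition 1(ii), $\mathcal E(w_2)=0$ and

$$
\max\{|R(v)-R(w_2)|,\ K(v)\}\le\mathcal E(v). \tag{2}
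$$

Thus $\mathcal E$ controls both the risk gap and the divergence from $w_2$ on the overlap distribution. Up to the constant $R(w_2)$, it can be estimated from data.

> **Algorithm 1 (Risk-matched orthogonalization).**
> **Input:** $w_1$, the prior $\pi$, a family $\mathcal W$, and the dataset.
> 1. Compute the weights $a(X_i,Y_i)$.
> 2. Minimize $\hat J(v)=\hat R_Q(v)+|\hat R(v)-\hat R_Q(v)|$ over $v\in\{w\setminus w_1:w\in\mathcal W\}$.
> 3. Return the minimizer $\hat w_2$.

**Generalization bound.** Let $\mathcal L=\{\ell_{w\setminus w_1}:w\in\mathcal W\}$.

**Theorem 1.** *Suppose the losses in $\mathcal L$ are at most $B$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|R(\hat w_2)-R(w_2)|\le\mathcal E(\hat w_2)\le\inf_{w\in\mathcal W}\mathcal E(w\setminus w_1)+16\,\mathfrak R_n(\mathcal L)+32\,\mathfrak R_n^a(\mathcal L)+42B\sqrt{\frac{\log(6/\delta)}{\kappa n}} .
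$$

The theorem needs no uniform prior, no correct model, and no uniform lower bound on the densities or on $w_1$.

Call $\mathcal W$ *$D$-regular* if $\mathfrak R_N(\mathcal W)\le\sqrt{D/N}$ for every $N$, both for samples from $P$ and for samples from $Q$. Any distribution-free bound of this form suffices.

**Corollary 1.** *Let $\mathcal W$ be correct, so that $w_x^*\setminus w_1=w_2$. Each bound below holds with probability at least $1-\delta$.*

*(i) If $\pi$ is uniform and the members of $\mathcal W$ take values in $(m,1-m)^C$, then*

$$
|R(\hat w_2)-R(w_x^*\setminus w_1)|\le\mathcal E(\hat w_2)\le\frac{96}{\kappa}\mathfrak R_n(\mathcal W)+84\log\frac1m\sqrt{\frac{\log(6/\delta)}{\kappa n}} .
$$

*If also $C=2$ and $w_x\ge1/\gamma$, the first term may be replaced by $32\gamma\,\mathfrak R_n^{\rm loss}(\mathcal W)$.*

*(ii) If $\mathcal W$ is $D$-regular and the losses in $\mathcal L$ are at most $B$, then*

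$$
|R(\hat w_2)-R(w_x^*\setminus w_1)|\le\mathcal E(\hat w_2)\le\frac{96\sqrt D+42B\sqrt{\log(6/\delta)}}{\sqrt{\kappa n}} .
$$

When $p(y|x)\ge1/\gamma$ and the prior is uniform, part (ii) replaces the factor $\gamma$ of (1) by a constant times $1/\sqrt\kappa\le\sqrt{\gamma/C}$. Proposition 1(iv) then also bounds the divergence from $w_2$ under $P$.

**Remark (unbounded losses).** For $n\ge2$, replace each candidate $v$ by $(1-\frac1n)v+\frac1{Cn}$. The losses are then at most $\log(Cn)$, and their gradients with respect to $\log w$ only shrink. The smoothed $w_2$ is a function of $Z_2$, so it has $\mathcal E=K\le-\log(1-\frac1n)\le\frac2n$. The proof of part (ii) therefore applies with $B=\log(Cn)$ and an extra term $2/n$. In particular, $Z_1$ and $Z_2$ may both be Gaussian.

### 3.2 A lower bound for every principal classifier

**Theorem 2.** *Fix a prior $\pi$ and $B\ge\log(3/\min_y\pi_y)$. There is $c=c(\pi,B)>0$ with the following property. Take any law of $(Z_1,Y)$ with prior $\pi$ and $w_1>0$, any $n\ge1$, and any $D\ge1$.*

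*(i) There are a finite family $\mathcal W$ and finitely many distributions, all with this law of $(Z_1,Y)$ and all satisfying the assumptions of Corollary 1(ii), such that every learner whose output $\hat v$ has loss at most $B$ satisfies*

$$
|R(\hat v)-R(w_2)|\ge c\min\Big\{1,\sqrt{D/(\kappa n)}\Big\}
$$

*with probability at least $1/4$ under one of these distributions.*

*(ii) If $\kappa\le c$ and $\delta\le1/8$, the same holds for a family of two classifiers, with error at least $c\min\{1,\sqrt{\log(1/\delta)/(\kappa n)}\}$ and probability greater than $\delta$.*

The learner may be randomized, may know the law of $(Z_1,Y)$, and may output classifiers outside the family.

For fixed $\pi$ and $B$, the minimax error at constant confidence is therefore of order $\min\{1,\sqrt{D/(\kappa n)}\}$. The principal classifier affects this order only through $\kappa$. For small $\kappa$, the dependence on $\delta$ is optimal as well.

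The factor $\sqrt\gamma$ cannot be improved either. For a uniform prior and $\gamma\ge3C$, let $Z_1$ be a noisy copy of $Y$ with $\min_yw_1(x)_y=3/\gamma$. Then $\kappa=3C/\gamma$, and the distributions in the proof satisfy $w_x\ge w_1/3\ge1/\gamma$.

### 3.3 Alternative method: the plug-in estimator

The proof of (1) uses the inequality $|\mathbb E[\phi\log r]|\le\gamma|\mathbb E\log r|$ for a weight $0\le\phi\le\gamma$ and a likelihood ratio $r$. This step is invalid because $\log r$ changes sign. The next result shows what holds in its place.

**Proposition 2.**

(i) If $w_x\ge1/\gamma$ and $\varepsilon=R(w)-R(w_x)$, then $|R(w\setminus w_1)-R(w_2)|\le\sqrt{2\gamma\varepsilon}+\gamma\varepsilon$.

(ii) There are a fixed smooth distribution and correct families $\mathcal W_n$ of complexity $O(n^{-1/2})$ such that $|R(\hat w_x\setminus w_1)-R(w_x^*\setminus w_1)|\ge n^{-1/4}/50$ with probability tending to one.

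(iii) There are $c>0$, a principal classifier and a family of two classifiers such that, for every $n$ and every learner, some smooth distribution gives $|R(\hat v)-R(w_x^*\setminus w_1)|>c$ with probability at least $1/3$.

Examples (ii) and (iii) satisfy the assumptions of (1) with $\gamma=1/m=10$, under either reading of $\gamma$ and of the complexity.

By (i) and (ii), the plug-in estimator pays the square root of the usual excess risk bound. On the example in (ii), Algorithm 1 has error $O(n^{-1/2})$. Part (iii) explains why Theorem 1 compares with $w_2$: for an incorrect model, the target $R(w_x^*\setminus w_1)$ is unstable. Proposition 1(iii) does give the plug-in estimator a bound linear in the excess risk, but for $R_Q$ rather than $R$.

## 4 Orthogonal Classifier for Fairness

Xu et al. observed that $w_2$ satisfies equalized odds when $Z_1$ is a sensitive attribute. We prove a finite-sample version that also identifies the law of the predictions in each group.

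Fix finitely many known groups $G$ of positive probability, with membership determined by $z_1$. Let $b_{G,j}=\mathbf 1\{x\in G,\ y=j\}$, and let $\mathcal B$ consist of these weights together with $1$ and $a$.

Let $\mathcal H$ be the set of functions $\cos\langle\xi,\cdot\rangle/\|\xi\|_1^2$ and $\sin\langle\xi,\cdot\rangle/\|\xi\|_1^2$ with $\xi\in\mathbb Z^C\setminus\{0\}$. For $\phi$ on the simplex, let $\|\phi\|_{\mathcal H}$ be the infimum of $\sum_{k\ge1}|c_k|$ over expansions $\phi=c_0+\sum_{k\ge1}c_k\phi_k$ with $\phi_k\in\mathcal H$. This is finite for every smooth function on $\mathbb R^C$, as one sees by applying a cutoff and taking the Fourier series.

With $e_y$ the $y$-th basis vector, define

$$
\psi_{\phi,j}(v,y)=\mathbf 1\{y=j\}\,\phi(v)+v_j\langle\nabla\phi(v),e_y-v\rangle,
$$

$$
\hat\Gamma(v)=\sup_{\phi\in\mathcal H,\,G,\,j}\big|\pi_j\hat P_{b_{G,j}}\phi(v(X))-\hat P_a\psi_{\phi,j}(v(X),Y)\big| .
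$$

**Theorem 3.** *Let $\mathcal W$ be correct, let the losses in $\mathcal L$ be at most $B$, and run Algorithm 1 with the objective $\hat J+\hat\Gamma$. Put*

$$
\epsilon=\max_{b\in\mathcal B}\Big\{\mathfrak R_n^b(\mathcal W)+B\sqrt{\log(C|\mathcal B|/\delta)/(n\bar b)}\Big\}.
$$

*There is a universal constant $c$ such that, with probability at least $1-\delta$, we have $\mathcal E(\hat w_2)\le c\epsilon$ and, for all $\phi$, $G$ and $j$,*

$$
\pi_j\Big|\mathbb E[\phi(\hat w_2(X))\mid X\in G,Y=j]-\mathbb E[\phi(w_2(X))\mid Y=j]\Big|\le c\,\|\phi\|_{\mathcal H}\,\epsilon .
$$

The second expectation does not depend on $G$, which gives approximate equalized odds. Taking the whole input space as the only group shows that one classifier matches $w_2$ under every smooth loss at once, with error linear in the complexity.

## 5 Related Works

**Dividing out a classifier.** The problem, the operation $w\setminus w_1$ and the importance sampling alternative are due to Xu et al. (2022). We know of no later correction or sharpening of (1). Liu et al. (2023) use a related logit correction against spurious correlations. Eastwood et al. (2023) combine conditionally independent features and prove consistency when the two features are available separately. Here $z_2$ is unknown, and this is what makes overlap matter.

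**Weighting toward overlap.** The weights we use are not new. Besides Li and Greene (2013), Fithian and Hastie (2014) subsample with a pilot classifier to shift the log-odds, and Kallus (2021) moves policy learning to a population with better overlap. Chatterji et al. (2022) show that undersampling is minimax optimal in certain binary Lipschitz classification problems under shift. Theorem 2 is in the same spirit, but concerns an unknown latent decomposition, any number of classes, and every law of the principal variable.

**Invariance penalties.** The closest method is that of Makar et al. (2022). They combine importance weights with an independence penalty, observe that the invariant predictor is Bayes optimal after reweighting, and prove Rademacher bounds for linear models. Our objective equals $\max\{\hat R,2\hat R_Q-\hat R\}$, a form of the risk extrapolation of Krueger et al. (2021). Our contribution is to apply it to the pair $(P,Q)$ and to prove that the resulting rate is optimal.

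**Proof techniques.** The function $\psi_{\phi,j}$ is a one-step correction from semiparametric estimation (Bickel et al., 1993). The lower bounds use standard two-point and mixture arguments (Tsybakov, 2009). They are built from two classical ways to change a joint law without changing its proper marginals: parity constraints and the Farlie–Gumbel–Morgenstern copula.

## 6 Conclusion

The effective sample size for matching the risk of the orthogonal classifier is $\kappa n$, and risk-matched orthogonalization attains it.

Some limitations remain. Like Xu et al., we assume that $w_1$ is exact. Our objective is not convex in general. Our comparison with (1) in terms of $\mathfrak R_n^{\rm loss}$ covers binary labels only. The constants in Theorem 2 depend on $\pi$ and $B$, and for continuous $Z_1$ its bijections are measurable but need not be smooth.

## Appendix A: Proofs

We use the following standard results.

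- **Bousquet's inequality (2002).** Let $Z=\sup_g\sum_i g(X_i,Y_i)$, over centered functions with $|g|\le B$ and $n\operatorname{Var}g\le\nu$. With probability at least $1-e^{-t}$,
$$Z\le\mathbb EZ+\sqrt{2t(\nu+2B\,\mathbb EZ)}+Bt/3\le2\mathbb EZ+\sqrt{2t\nu}+4Bt/3.$$
- **Contraction.** Composing each summand of a Rademacher supremum with a real $L$-Lipschitz function, which may depend on the index, multiplies its expectation by at most $L$ for scalar arguments (Ledoux and Talagrand, 1991). For Euclidean vector arguments the factor is $\sqrt2L$ (Maurer, 2016).
- **Massart's lemma.** $\mathbb E\max_{k\le M}\langle\sigma,u_k\rangle\le\max_k\|u_k\|_2\sqrt{2\log M}$.
- **Bretagnolle–Huber inequality.** $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$.

### A.1 Proof for Proposition 1

(i) By orthogonality, $P(dz_1,dz_2,y)=w_1(z_1)_y\,P(dz_1)\,P(dz_2|y)$. Multiplying by $a$ gives the product measure $\rho(z_1)P(dz_1)\cdot\pi_yP(dz_2|y)$, whose mass is $\kappa$.

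(ii) By (i), the law of $Y$ given $X$ under $Q$ is $w_2(X)$, and $R_Q(w_2)=R(w_2)$. The claim follows.

(iii) Fix $x$ and put $v=w\setminus w_1$. Let $s=\sum_ya(x,y)w_x(x)_y$ and $s'=\sum_ya(x,y)w(x)_y$. Consider the channel that keeps the label $y$ with probability $a(x,y)$ and erases it otherwise. It sends $w_x$ to $(sw_2,1-s)$ and $w$ to $(s'v,1-s')$. Data processing and the chain rule give

$$
\mathrm{KL}(w_x\|w)\ge s\,\mathrm{KL}(w_2\|v).
$$

Now integrate over $x$, using $Q(dx)=s(x)P(dx)/\kappa$.

(iv) We have $w_1=\mathbb E[w_x|Z_1]\ge1/\gamma$. Hence $\rho\ge C/\gamma$ and $a\ge1/\gamma$, and the latter gives $P\le\gamma\kappa Q$. In the second case, the laws of $X$ given $Y=y$ all dominate one measure of mass $1/\gamma$. The same is then true of their images under $z_1$. ∎

### A.2 Proof for Theorem 1 and Corollary 1

**Lemma 1.** *Let $\mathcal F$ take values in an interval of length $B$, let $b$ be a weight, and let $t\ge1$. With probability at least $1-3e^{-t}$,*

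$$
\sup_{f\in\mathcal F}|\hat P_bf-P_bf|\le8\,\mathfrak R_n^b(\mathcal F)+7B\sqrt{t/(n\bar b)} .
$$

*Proof.* Shift the interval to $[0,B]$ and put $N=n\bar b$. If $N<8t$, the right side exceeds $B$, so assume $N\ge8t$.

The functions $g_f=b\,(f-P_bf)$ are centered and bounded by $B$. Their variance is at most $\bar b\operatorname{Var}_{P_b}f\le\bar bB^2/4$. Let $Z_\pm=\sup_f\pm\sum_ig_f(X_i,Y_i)$. Since $P_bf\in[0,B]$, symmetrization gives

$$
\mathbb EZ_\pm\le2N\mathfrak R_n^b(\mathcal F)+B\,\mathbb E\Big|\sum_i\sigma_ib_i\Big|\le2N\mathfrak R_n^b(\mathcal F)+B\sqrt N .
$$

By Bousquet's inequality, with probability at least $1-2e^{-t}$,

$$
\max(Z_+,Z_-)\le4N\mathfrak R_n^b(\mathcal F)+2B\sqrt N+B\sqrt{tN/2}+4Bt/3 .
$$

By Chernoff's bound, $\sum_ib_i\ge N/2$ except with probability $e^{-N/8}\le e^{-t}$. Divide the last display by $N/2$, and use $t\ge1$, $t/N\le1/8$ and $4+\sqrt2+\sqrt8/3<7$. ∎

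**Proof of Theorem 1.**

*Step 1: reduction to uniform deviations.* Let

$$
J=R_Q+|R-R_Q|=\max\{R,\ 2R_Q-R\}.
$$

By Proposition 1(ii), $J(v)=R(w_2)+\mathcal E(v)$. Let $d_P$ and $d_Q$ be the suprema of $|\hat R-R|$ and $|\hat R_Q-R_Q|$ over the candidates. The expression as a maximum shows that $|\hat J-J|\le d_P+2d_Q$. Since $\hat w_2$ minimizes $\hat J$,

$$
\mathcal E(\hat w_2)\le\inf_w\mathcal E(w\setminus w_1)+2d_P+4d_Q .
$$

*Step 2: bounding the deviations.* Apply Lemma 1 to $\mathcal L$ with $t=\log(6/\delta)$, once with $b=1$ and once with $b=a$. Since $\bar a=\kappa\le1$, this gives the second inequality of the theorem. The first is (2). ∎

**Proof of Corollary 1.** The infimum in Theorem 1 is zero. We can write

$$
v=w\setminus w_1=\operatorname{softmax}\big(\log w+\log(\pi/w_1)\big).
$$

The gradient of $\ell_v$ with respect to $\log w$ is $v-e_y$, which has norm at most $\sqrt2$. Vector contraction gives $\mathfrak R_n^b(\mathcal L)\le2\mathfrak R_n^b(\mathcal W)$ for every weight $b$.

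(i) We have $w_1=\mathbb E[w_x|Z_1]\ge m$, so $w\setminus w_1\ge m^2$ and we may take $B=2\log(1/m)$. Since $a\le1$, scalar contraction gives $\mathfrak R_n^a(\mathcal W)\le\mathfrak R_n(\mathcal W)/\kappa$. This proves the displayed bound.

For $C=2$, put $u=\log w(x)_y$ and $r=w_1(x)_y/(1-w_1(x)_y)$. Then $\ell_v=\log(1+r(e^{-u}-1))$, and

$$
\Big|\frac{\partial\ell_v}{\partial u}\Big|=\frac r{e^u+r(1-e^u)}\le\max(1,r)=\frac1{a(x,y)}\le\gamma .
$$

Scalar contraction gives $\mathfrak R_n(\mathcal L)\le\gamma\mathfrak R_n^{\rm loss}(\mathcal W)$ and $\mathfrak R_n^a(\mathcal L)\le\mathfrak R_n^{\rm loss}(\mathcal W)/\kappa$. Finally, $1/\kappa\le\gamma/2$.

(ii) Keep each sample $i$ independently with probability $a(X_i,Y_i)$. The number $N$ of kept samples has mean $\kappa n$. Given the kept indices, these samples are independent with law $Q$. Jensen's inequality gives

$$
\kappa n\,\mathfrak R_n^a(\mathcal W)\le\mathbb E\sup_w\sum_{i\text{ kept}}\langle\sigma_i,\log w(X_i)\rangle\le\mathbb E\sqrt{DN}\le\sqrt{D\kappa n}.
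$$

Substitute this and $\mathfrak R_n(\mathcal W)\le\sqrt{D/n}$ into Theorem 1. ∎

### A.3 Proof for Theorem 2

All constants $c_i$ are positive and depend only on $\pi$ and $B$. The learner's random seed is treated as part of the sample.

*Step 1: a common construction.* Let $j(z_1)$ be the first index attaining the minimum in $\rho$, and let $F=\{Y=j(Z_1)\}$. Then

$$
P(F)=\mathbb E[\pi_{j(Z_1)}\rho]\le\kappa .
$$

Our hypotheses will differ only on $F$.

Fix a probability space $(\mathcal U,\lambda)$. A hypothesis consists of three objects:

- a probability space $(\mathcal Z_2,\mu)$;
- a map $\beta:\mathcal Z_2\to[-1,1]^C$ with $\mu$-mean zero;
- bijections $T_1,\dots,T_C:\mathcal Z_2\to\mathcal U$, each carrying $\mu$ to $\lambda$.

Given $Y=y$, draw $Z_2$ independently of $Z_1$ with $\mu$-density $1+\beta_y/2$. Set $X=(Z_1,U)$ with $U=T_{j(Z_1)}(Z_2)$. Then $Z_1$ and $Z_2$ are orthogonal, and the $\lambda$-density of $U$ given $(z_1,y)$ is

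$$
1+\tfrac12\beta_y\big(T_{j(z_1)}^{-1}u\big). \tag{3}
$$

Let $\mathcal W$ consist of the full Bayes classifiers of the hypotheses. With $S=1+\frac12\sum_y\pi_y\beta_y$,

$$
w_{2,y}=\frac{\pi_y(1+\beta_y/2)}{S}\ge\frac{\pi_y}3,\qquad
\frac{w_{x,y}}{w_{1,y}}=\frac{1+\beta_y/2}{1+\frac12\sum_kw_{1,k}\beta_k}\in\Big[\frac13,3\Big]. \tag{4}
$$

So $\mathcal W$ is correct under every hypothesis, and the losses in $\mathcal L$ are at most $B$. Writing $\Psi(\beta)=S\log S$, we also have

$$
R(w_2)=\mathbb E_\mu\Psi(\beta)-\sum_y\mathbb E_\mu\big[\pi_y(1+\beta_y/2)\log\big(\pi_y(1+\beta_y/2)\big)\big]. \tag{5}
$$

The sum depends only on the one-dimensional marginals of $\beta$. For $k\ge2$, the $k$-th derivative of $s\log s$ is $(-1)^k(k-2)!\,s^{1-k}$. Hence each partial derivative of $\Psi$ of order at least two has a constant nonzero sign on $[-1,1]^C$.

*Step 2: the hypotheses for (i).* Fix $r\in(0,1)$ and an integer $M$, both chosen below. The hypotheses are indexed by $(\tau,k)\in\{0,1\}\times\{1,\dots,M\}$. Under $\mu$, the variable $Z_2=(A,q,s,\xi')$ has independent components:

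- $A$ is Bernoulli$(r)$;
- $q$ is uniform among the vectors in $\{0,1\}^C$ of parity $\tau$;
- $s\in\{\pm1\}^C$ and $\xi'\in\{\pm1\}^{M-1}$ are uniform.

Put $\beta_y=Aq_ys_y$ and $T_j(Z_2)=(A,q_{-j},s_{-j},\xi)$. Here the subscript $-j$ deletes coordinate $j$, and $\xi$ is $\xi'$ with $s_j$ inserted at position $k$. The parity determines $q_j$, so $T_j$ is a bijection. Its image law $\lambda$ is Bernoulli$(r)$ times a uniform law, whatever $j$, $\tau$ and $k$ are.

The value $H_\tau=R(w_2)$ does not depend on $k$. Since $C\ge2$, the marginals of $\beta$ do not depend on $\tau$. For a uniform bit $q$, an independent uniform sign $s$ and a smooth function $f$,

$$
\mathbb E[(-1)^qf(qs)]=-\tfrac14\big(f(1)-2f(0)+f(-1)\big)=-\tfrac14\int_{-1}^1(1-|t|)f''(t)\,dt .
$$

Applying this in every coordinate and using (5) gives

$$
H_0-H_1=2r\big(-\tfrac14\big)^C\int_{[-1,1]^C}\prod_y(1-|t_y|)\ \partial_1^2\cdots\partial_C^2\Psi(t)\,dt .
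$$

The integral is nonzero, so $|H_0-H_1|=4c_1r$ for some constant $c_1$.

*Step 3: no learner succeeds under all hypotheses.* For $y\ne j(z_1)$, the density (3) is the same under all hypotheses. Let $P_\circ$ use this density off $F$ and density $1$ on $F$. Then

$$
\frac{dP_{\tau,k}}{dP_\circ}=1+g_{\tau,k},\qquad g_{\tau,k}=\tfrac12\mathbf 1_F\,A\,q_{j(Z_1)}\,\xi_k ,
$$

where $q_{j(Z_1)}$ is computed from $U$ and $\tau$. Under $P_\circ$, the vector $\xi$ is uniform and independent of everything else. For fixed $\tau$, the $g_{\tau,k}$ are therefore centered and orthogonal in $L^2(P_\circ)$, with $\mathbb E_\circ g_{\tau,k}^2=P(F)r/8\le\kappa r/8$.

If $v$ has loss at most $B$, Bessel's inequality gives

$$
\sum_k\big(R_{\tau,k}(v)-R_\circ(v)\big)^2=\sum_k\big(\mathbb E_\circ[g_{\tau,k}A\ell_v]\big)^2\le\frac{\kappa r}8\cdot rB^2\le B^2r^2 .
$$

So the set $I_\tau(v)=\{k:|R_{\tau,k}(v)-R_\circ(v)|>c_1r\}$ has at most $B^2/c_1^2$ elements.

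The two events $E_\tau=\{|R_\circ(\hat v)-H_\tau|<2c_1r\}$ are disjoint. Fix $\tau$ with $P_\circ^n(E_\tau)\le1/2$. If the learner has error below $c_1r$ under $(\tau,k)$, then either $E_\tau$ occurs or $k\in I_\tau(\hat v)$.

Let $\Lambda_k=dP^n_{\tau,k}/dP_\circ^n$. Then $\mathbb E_\circ\Lambda_k\Lambda_{k'}=1$ for $k\ne k'$, and $\mathbb E_\circ\Lambda_k^2\le V:=e^{n\kappa r/8}$. In particular, $\frac1M\sum_k\Lambda_k$ has mean $1$ and variance at most $V/M$. By Cauchy–Schwarz, the probability of error below $c_1r$, averaged over $k$, is at most

$$
\mathbb E_\circ\Big[\mathbf 1_{E_\tau}\frac1M\sum_k\Lambda_k\Big]+\mathbb E_\circ\Big[\frac1M\sum_k\Lambda_k\mathbf 1\{k\in I_\tau(\hat v)\}\Big]\le\frac12+\sqrt{\frac VM}+\frac B{c_1}\sqrt{\frac VM}.
$$

Take $M=\lceil16V(1+B/c_1)^2\rceil$, so that this is at most $3/4$. Then some hypothesis gives error at least $c_1r$ with probability at least $1/4$.

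*Step 4: the complexity of the family.* By (4), the entries of $\log w-\log w_1$ are bounded in absolute value by $A\log3$ for every $w\in\mathcal W$. Under each hypothesis, $A$ is Bernoulli$(r)$ under both $P$ and $Q$. Subtracting the fixed function $\log w_1$ does not change the complexity, so Massart's lemma gives, under either law,

$$
\mathfrak R_N(\mathcal W)\le\log3\,\sqrt{2Cr\log(2M)/N}.
$$

Our choice of $M$ gives $r\log(2M)\le n\kappa r^2/8+c_2r$. Put $r=c_3\min\{1,\sqrt{D/(\kappa n)}\}$. Since $D\ge1$, we get $r\log(2M)\le(c_3^2/8+c_2c_3)D$. The family is thus $D$-regular for small enough $c_3$, which proves (i).

*Step 5: proof of (ii).* Let $\mathcal Z_2=\mathcal U=(-1,1)^C$, let $\lambda$ be uniform, and let $\beta$ be the identity. For $\theta\in[0,\frac12]$, let $\mu_\theta$ have $\lambda$-density $1+\theta\prod_y\beta_y$. Its marginals are uniform. Let $T_j$ change only coordinate $j$, replacing it by

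$$
\beta_j+\frac\theta2(\beta_j^2-1)\prod_{y\ne j}\beta_y .
$$

This is a diffeomorphism of the cube with Jacobian $1+\theta\prod_y\beta_y$, so it carries $\mu_\theta$ to $\lambda$. It moves coordinate $j$ by at most $\theta/2$. By (3), $|dP_\theta/dP_0-1|\le\frac\theta2\mathbf 1_F$. Consequently, for every $v$ with loss at most $B$,

$$
|R_\theta(v)-R_0(v)|\le B\kappa\theta/2,\qquad \mathrm{KL}(P_\theta^n\|P_0^n)\le n\chi^2(P_\theta\|P_0)\le n\kappa\theta^2/4 .
$$

By (5) and integration by parts in each coordinate, the two values of $R(w_2)$ differ by

$$
\theta\,\Big|\int\Psi\prod_y\beta_y\,d\lambda\Big|=\theta\,\Big|\int\prod_y\frac{1-\beta_y^2}2\ \partial_1\cdots\partial_C\Psi\,d\lambda\Big|=c_4\theta .
$$

If $\kappa\le c_4/B$, no admissible output has error below $c_4\theta/4$ under both $P_0$ and $P_\theta$.

Take $\theta=c_5\min\{1,\sqrt{\log(1/\delta)/(\kappa n)}\}$ with $c_5=1/(2\sqrt C)$. By the Bretagnolle–Huber inequality, one of the two failure probabilities is at least $\frac14e^{-n\kappa\theta^2/4}\ge\frac14\delta^{1/16}>\delta$. Finally, by (4) the two vectors $\log w$ differ by at most $\theta$ in each entry. Hence $\mathfrak R_N(\mathcal W)\le\theta\sqrt{C/N}\le\sqrt{D/N}$ under any law. ∎

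### A.4 Proof for Proposition 2

(i) Assume $\varepsilon<\infty$. Put $r_y=w_y/w_{x,y}$ and $S=\sum_yw_{2,y}r_y$. Then $(w\setminus w_1)_y=w_{2,y}r_y/S$, so

$$
R(w\setminus w_1)-R(w_2)=\varepsilon+u,\qquad u=\mathbb E\log S .
$$

The function $f(r)=r-1-\log r$ is convex and nonnegative, and $\varepsilon=\mathbb E\sum_yw_{x,y}f(r_y)$. Using Jensen's inequality twice and then $w_2\le\gamma w_x$,

$$
e^u-1-u\le\mathbb Ef(S)\le\mathbb E\sum_yw_{2,y}f(r_y)\le\gamma\varepsilon .
$$

If $u\ge0$, the left side is at least $u^2/2$, so $u\le\sqrt{2\gamma\varepsilon}$. If $u<0$, it is at least $u^2/(2+|u|)$, because $e^{-s}\ge(2-s)/(2+s)$ for $s\ge0$. In that case $|u|\le\sqrt{2\gamma\varepsilon}+\gamma\varepsilon$. Both cases give the claim, since $\gamma\ge1$.

*Setting for (ii) and (iii).* Let $Y$ be uniform on $\{\pm1\}$ and let $X=(Z_1,Z_2)\in(-\frac12,\frac12)^2$. For $|\tau|\le1$, put

$$
p_\tau(x|y)=(1+yz_1)(1+\tau yz_2).
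$$

For a function $h$ with $|h|\le\frac12$, define

$$
w^h(x)_y=\frac{(1+yz_1)(1+yh(x))}{2(1+z_1h(x))},\qquad\text{so that}\qquad (w^h\setminus w_1)(x)_y=\frac{1+yh(x)}2 .
$$

Then $w^h$ takes values in $(\frac1{10},\frac9{10})$, $w_x=w^{\tau z_2}$, and $p_\tau>\frac14$. So the assumptions of (1) hold with $\gamma=1/m=10$.

We have $\mathbb E[YZ_1]=1/12$, and $-\log(1+t)\le-t+t^2$ for $|t|\le\frac12$. Therefore

$$
-\mathbb E\log(1+\theta YZ_1)\le-(\theta-\theta^2)/12\qquad(0<\theta<1). \tag{6}
$$

(ii) Take $\tau=0$, $r=n^{-1/2}$ and $\theta=\sqrt r/4$. Consider the strip $\{z_2<r-\frac12\}$, which has probability $r$ and is independent of $(Z_1,Y)$. Let $\mathcal W_n$ contain $w^0=w_x$ and all $w^h$ such that:

- off the strip, $h=\theta z_1$;
- on the strip, $h$ is a $\pm\frac12$-valued step function of $z_2$ with rational breakpoints.

The strip contributes $O(r)$ to the complexity, and off the strip there are only two functions. So the complexity is $O(n^{-1/2})$ under either reading.

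We compare the training losses of $w^h$ and $w^0$. The log loss is $1$-Lipschitz in the logit and has second derivative at most $1/4$. Off the strip the two logits differ by at most $2\theta$. There, the loss difference is at most $2\theta$ in absolute value, and its conditional mean is at most $\theta^2=r/16$ because $w^0$ is Bayes optimal.

On the strip, almost surely some $h$ satisfies $h(X_i)=Y_i/2$ at every sample point. At each such point the loss difference is

$$
\log\frac{1+Y_iZ_{1,i}/2}{3/2}\le\log\frac56<-0.18 .
$$

By Chebyshev's inequality, the total loss difference for this $h$ is at most $(\frac1{16}-0.18)\,nr+O_P(\sqrt{nr})$. Since $nr\to\infty$, the empirical minimizer differs from $w^0$ with probability tending to one.

By (6), every member of $\mathcal W_n$ other than $w^0$ satisfies

$$
R(w^h\setminus w_1)-R(w_2)\le r\log2-(1-r)\frac{\theta-\theta^2}{12}=-\frac{n^{-1/4}}{48}+O(n^{-1/2}),
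$$

which proves (ii).

(iii) Under $p_0$, the excess risks of $w^{\theta z_1}$ and $w^{\beta z_2}$ are continuous in $\theta$ and $\beta$, and they vanish only at zero. Choose $\theta,\beta\in(0,1)$ that make them equal, and let $\mathcal W$ consist of these two classifiers.

The risk $R_\tau(w^{\theta z_1})$ does not depend on $\tau$. The risk $R_\tau(w^{\beta z_2})$ is affine in $\tau$. It equals the first risk at $\tau=0$ and is strictly smaller at $\tau=\beta$, where $w^{\beta z_2}$ is Bayes optimal. Hence $w_x^*=w^{\beta z_2}$ for $\tau>0$, and $w_x^*=w^{\theta z_1}$ for $\tau<0$.

By (6) and Jensen's inequality,

$$
R_0(w^{\theta z_1}\setminus w_1)<\log2<R_0(w^{\beta z_2}\setminus w_1).
$$

Let $3c$ be the difference between the outer terms. As $\tau\downarrow0$, the targets $R(w_x^*\setminus w_1)$ under $p_{-\tau}$ and $p_\tau$ converge to these two terms, while $p_\tau/p_{-\tau}\to1$ uniformly. Losses are nonnegative, so the ratio of the two risks of any classifier also tends to $1$ uniformly. For small $\tau$, no classifier is therefore within $c$ of its target under both laws.

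For fixed $n$, the total variation distance between the two sample laws tends to zero with $\tau$. So for small $\tau$, one of the two failure probabilities is at least $1/3$. ∎

### A.5 Proof for Theorem 3

Let $\Gamma$ be $\hat\Gamma$ with population means in place of empirical ones. If $\phi\in\mathcal H$ has $\|\xi\|_1=s$, then $|\phi|\le s^{-2}$, $\|\nabla\phi\|_2\le1/s$ and $\|\nabla^2\phi\|_{\rm op}\le1$.

*Step 1: the bias is of second order.* For $u,v$ in the simplex,

$$
\sum_yu_y\psi_{\phi,j}(v,y)-u_j\phi(u)=-u_j\big[\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle\big]+(v_j-u_j)\langle\nabla\phi(v),u-v\rangle .
$$

The right side is at most $\frac32\|u-v\|_2^2$ in absolute value. By Pinsker's inequality, this is at most $3\,\mathrm{KL}(u\|v)$. Take $u=w_2(X)$ and integrate under $Q$. Proposition 1(i) gives

$$
\big|P_a\psi_{\phi,j}(v(X),Y)-\pi_j\mathbb E[\phi(w_2(X))\mid Y=j]\big|\le3K(v).
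$$

Therefore, for all $\phi\in\mathcal H$,

$$
\pi_j\big|P_{b_{G,j}}\phi(v(X))-\mathbb E[\phi(w_2(X))\mid Y=j]\big|\le\Gamma(v)+3K(v). \tag{7}
$$

Moreover $\Gamma(w_2)=0$, because $K(w_2)=0$ and $w_2(X)$ is independent of $Z_1$ given $Y$.

*Step 2: uniform deviations.* On the simplex, $\pi_j\phi$ and $\psi_{\phi,j}(\cdot,y)$ are bounded by $3/s$. They are also $4$-Lipschitz, since

$$
\nabla_v\psi_{\phi,j}=(\mathbf 1\{y=j\}-v_j)\nabla\phi+\langle\nabla\phi,e_y-v\rangle e_j+v_j\nabla^2\phi\,(e_y-v)
$$

has norm at most $1+2\sqrt2$. Softmax is $1$-Lipschitz. For fixed $\phi$ and $j$, vector contraction thus bounds the $b$-weighted complexity of each composed class by $4\sqrt2\,\mathfrak R_n^b(\mathcal W)$.

There are at most $2(2C)^s\,C|\mathcal B|$ triples $(\phi,j,b)$ with $\|\xi\|_1=s$. Apply Lemma 1 to each triple that occurs in $\hat\Gamma$, with

$$
t=t_0+s\log(4C),\qquad t_0=\log(12C|\mathcal B|/\delta).
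$$

The total failure probability is at most $6C|\mathcal B|e^{-t_0}\sum_{s\ge1}2^{-s}=\delta/2$. The range of each class has length at most $6/s$, and $\sqrt t/s\le\sqrt{2t_0}$. Since $B\ge\log2$, it follows that $\sup_v|\hat\Gamma-\Gamma|=O(\epsilon)$ with a universal constant.

By Appendix A.2, we also have $\sup_v|\hat J-J|=O(\epsilon)$ with probability at least $1-\delta/2$.

*Step 3: conclusion.* Comparing the minimizer of $\hat J+\hat\Gamma$ with the candidate $w_2$ gives $\mathcal E(\hat w_2)+\Gamma(\hat w_2)=O(\epsilon)$. Since $K\le\mathcal E$, inequality (7) proves the claim for $\phi\in\mathcal H$. For general $\phi$, sum these bounds along an expansion of $\phi$, in which the constant term cancels, and take the infimum over expansions. ∎
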